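# On the fastest escape from equilibrium in planar fast-slow systems with entry-exit phenomena

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider planar fast-slow systems with entry-exit phenomena whose slow drift is multiplied by a control $u\in[u_m,u_M]$. We ask how quickly such a system can be driven from its equilibrium to a spike of prescribed height. We answer this for the toy model of Borsotti, Kuehn and Sensi, with any target below its maximal cycle, and for smooth systems with a non-degenerate turning point, with sufficiently small targets.

First, we show that in the singular limit the optimal strategy packs infinitely many entry-exit processes into a finite time $T_0$. Near its start, the ratio of consecutive amplitudes tends to $(3u_M+u_m)/(u_M+3u_m)$. Second, we prove that for $\varepsilon>0$ the minimum slow time equals $T_0$ plus $\sqrt\varepsilon$ times a periodic function of $\log\varepsilon$, up to $o(\sqrt\varepsilon)$. This function is never constant. Up to a shift and a factor, it depends only on the control bounds and on the resting value of the control. For the toy model, we also prove the conjecture of Borsotti, Kuehn and Sensi that optimal strategies can fail to be unique.

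## 1 Introduction

Many epidemic, ecological and neuronal models alternate between short spikes and long quiescent phases. During a quiescent phase the orbit drifts along an invariant line, first on its attracting part and then on its repelling part. The *entry-exit function* [1] determines where the next spike begins.

Borsotti, Kuehn and Sensi [2] recently introduced a minimum-time problem for such systems, in which a bounded control modulates the slow drift. They reduce it to a sequence of entry-exit processes and study this sequence in the singular limit. Their initial entry point lies at a fixed distance from the turning point, and their existence proof works by keeping near-optimal strategies away from that point.

A system at rest, however, sits at an equilibrium $\mathcal O(\varepsilon)$-close to the turning point, where this reduction does not apply. In this work we ask how long it takes to produce a spike *from rest*. The answer involves the constants
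$$\lambda_*:=\frac{3u_M+u_m}{u_M+3u_m},\qquad \ell:=\log\lambda_* .$$
Our main result is the following theorem, in which $\tau=\varepsilon t$ is the slow time.

**Theorem 1.** *Consider*
$$\dot y=\varepsilon u(t)\,g(y,z,\varepsilon)+z\,h(y,z,\varepsilon),\qquad \dot z=z\,f(y,z,\varepsilon),\tag{1}$$
*where:*

*(a) $u$ is measurable with values in $[u_m,u_M]$, and $0<u_m<u_M$;*

*(b) $f,g,h$ are $C^\infty$ near $0\in\mathbb R^3$, with $f(0)=0$, $f_y(0)>0$, $g(0)>0$ and $h(0)<0$.*

*Fix $\bar u\in[u_m,u_M]$ and let $\mathbf e$ be the equilibrium near the origin for $u\equiv\bar u$. Let $T_\varepsilon$ be the minimum slow time needed to steer $\mathbf e$ to $\{z=\hat z\}$. For every sufficiently small fixed $\hat z>0$, the following hold.*

*(i) In the singular limit, there is a unique fastest sequence of entry-exit processes that leaves the turning point and reaches the target. It is infinite and has finite duration $T_0$. Its entry points $-\alpha_j$, numbered backward in time, satisfy $\alpha_j/\alpha_{j+1}\to\lambda_*$.*

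*(ii) There is $c_*>0$ such that, as $\varepsilon\to0$,*
$$T_\varepsilon=T_0+\sqrt{\frac{\varepsilon}{f_y(0)g(0)}}\;\Theta\Big(\log\frac{c_*}{\sqrt\varepsilon}\Big)+o(\sqrt\varepsilon).\tag{2}$$
*The function $\Theta$ is continuous and $\ell$-periodic, and it depends only on $u_m,u_M,\bar u$.*

*(iii) The function $\Theta$ is not constant.*

*(iv) Along every optimal orbit, $z$ has $|\log\varepsilon|/(2\ell)+\mathcal O(1)$ local maxima above the level $2\varepsilon u_Mg(0)/|h(0)|$.*

In particular, the rate $\sqrt\varepsilon$ is sharp, and the limit points of $(T_\varepsilon-T_0)/\sqrt\varepsilon$ fill an interval of positive length. We characterize $\Theta$ by a variational problem, but we do not have a closed formula for it. We first give the proofs for a toy model, where the target need not be small.

### 1.1 The toy model

The toy model of [2] is
$$\dot y=\varepsilon u(t)-z(y+b),\qquad \dot z=zy,\qquad b>0,\tag{3}$$
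on $\{y>-b,\ z>0\}$, with $\mathbf e=(0,\varepsilon\bar u/b)$. Its fast flow preserves $z+\Gamma(y)$, where $\Gamma(y):=y-b\log(1+y/b)$.

We say that a fast orbit has *amplitude* $a\in(0,b)$ if it lands at $y=-a$. Such an orbit has height $\Gamma(-a)$, and it starts at the point $Q(a)>0$ defined by $\Gamma(Q(a))=\Gamma(-a)$. The maximal cycle of [2, Proposition 3] has the amplitude $a_c$ that solves $Q(a_c)=a_c\sqrt{u_M/u_m}$.

**Theorem 2.** *For system (3), the conclusions of Theorem 1 hold for every $0<\hat z<\Gamma(-a_c)$. Moreover, for each such target there are entry points arbitrarily close to $0$ from which the singular problem of [2] has two optimal strategies with different numbers of entry-exit processes.*

The last statement proves the non-uniqueness conjectured in [2, Section 4.2.3].

### 1.2 Related works

From [2] we take the model, the singular problem and the optimal control of a single entry-exit process. Appendix A of [2] observes that infinitely many shrinking processes can fit into a finite time, and such strategies are excluded there. The $\mathcal O(\varepsilon|\log\varepsilon|)$ approximation stated in [2] concerns fixed initial data, so it does not conflict with (2).

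Statement (i) is an instance of Fuller's phenomenon [3]. Optimal trajectories with infinitely many impacts appear for a bouncing ball in [4], and convergence rates for regularized chattering problems are proved in [5]. Danilin and Kovrizhnykh [6] obtain power expansions of the minimum time for linear singularly perturbed systems. Sadov [7] finds a log-periodic term in a discrete optimization problem. We know of no earlier log-periodic law for the minimum time of a fast-slow system.

The work closest to our Section 2 is [8], on a pendulum of variable length. It establishes convexity for a fixed number of passages, a tie between different switching counts, and a logarithmic law for the optimal count.

Our rescaled limit system is the Toda oscillator, familiar from laser dynamics [9]. The use of minimizing rays with a renormalized cost is borrowed from Aubry–Mather theory [10]. For Filippov's existence theorem and the maximum principle we refer to [11].

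### 1.3 Outline of the paper

Sections 2–5 concern the toy model. In Section 2 we solve the singular problem and prove non-uniqueness. In Section 3 we compare true and singular orbits, uniformly over all controls and over amplitudes from order $\sqrt\varepsilon$ to order $1$. Section 4 derives (2), and Section 5 shows that $\Theta$ is not constant. Finally, Section 6 extends the results to system (1).

Throughout, $c$ and $C$ are positive constants that may change from line to line, and $X\asymp X'$ means $cX'\le X\le CX'$. We set
$$r:=\frac{u_M}{u_m},\qquad R:=\sqrt r,\qquad \kappa:=\frac4{u_M-u_m},$$
and we define $\hat a<a_c$ by $\Gamma(-\hat a)=\hat z$. Since $R(r+3)-(3r+1)=(R-1)^3$, we have $1<\lambda_*<R$.

## 2 Singular limit

### 2.1 A single entry-exit process

Given an entry point $-a<0$ and a control $u$, the singular entry-exit process is $\tilde y(\tau)=-a+\int_0^\tau u$. It ends at the time $\tau_E>0$ with $\int_0^{\tau_E}\tilde y=0$, and its exit point is $y_E=\tilde y(\tau_E)$.

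We use the following facts from [2, Section 3.1.2 and Theorem 2]. The possible exit points are $y_E=\lambda a$ with $\lambda\in[1/R,R]$. For $\lambda\ge1$, the fastest control equals $u_m$ until $\tilde y=-\sigma$ and $u_M$ afterward, where
$$\sigma=a\sqrt{\frac{r-\lambda^2}{r-1}},\qquad \tau_E=\frac{a-\sigma}{u_m}+\frac{\sigma+y_E}{u_M}=a\phi(\lambda),\tag{4}$$
and
$$\phi(\lambda):=\frac{r+\lambda-\sqrt{(r-1)(r-\lambda^2)}}{u_M}.$$

Since $\tilde y\le-a+u_M\tau$, every process lasts at least $2a/u_M=a\phi(1)$. We therefore extend $\phi$ by the constant $\phi(1)$ on $[0,1]$, and put $\mathcal T(a,y_E):=a\phi(y_E/a)$. Every process then satisfies $\tau_E\ge\mathcal T(a,y_E)$, and equality can be achieved when $y_E\ge a$.

The function $\phi$ is convex and nondecreasing on $[0,R]$, and strictly convex on $[1,R]$. For $a<y_E<Ra$,
$$\partial_1\mathcal T=\frac{1-a/\sigma}{u_m}<0,\qquad \partial_2\mathcal T=\frac{1+y_E/\sigma}{u_M}>0.\tag{5}$$

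The next lemma explains where $\lambda_*$ comes from.

**Lemma 1.** *We have $\mathcal T(a,y_E)=\kappa(y_E-a)+a\psi(y_E/a)$, where $\psi(\lambda)\asymp(\lambda-\lambda_*)^2$ on $[0,R]$.*

*Proof.* Here $\psi(\lambda)=\phi(\lambda)-\kappa(\lambda-1)$, which is positive on $[0,1]$. On $[1,R]$, put $N:=r(r+3)-(3r+1)\lambda$, so that $N\ge R(R-1)^3>0$. The claim follows from the identities
$$u_M(r-1)\psi=N-\sqrt{(r-1)^3(r-\lambda^2)},\qquad N^2-(r-1)^3(r-\lambda^2)=r(r+3)^2(\lambda-\lambda_*)^2.\qquad\square$$

We also need the shape of $Q$. With $q=\log\frac{b+Q(a)}{b-a}$, the defining equation of $Q$ becomes
$$Q(a)=bq-a,\qquad a=b\Big(1-\frac q{e^q-1}\Big).$$
The function $q/(e^q-1)$ is decreasing and strictly convex. Hence $Q$ is strictly convex, with $Q(a)=a+\mathcal O(a^2)$ and $Q'\ge1$. In particular, $Q(a)/a$ is increasing.

### 2.2 The optimal cascade

A *cascade* is a sequence $(a_j)_{j\ge0}$ in $(0,b)$ such that $\lambda_j:=Q(a_{j-1})/a_j\le R$ for all $j\ge1$. Its cost is
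$$\sum_{j\ge1}L(a_j,a_{j-1}),\qquad L(a,a'):=\mathcal T(a,Q(a')).$$
The amplitudes of any strategy issuing from the turning point, read backward in time, form a cascade. The duration of the strategy is at least the cost of this cascade. Conversely, a cascade with all $\lambda_j\ge1$ is realized by a strategy whose duration equals the cost.

Let $F(a)$ be the infimum of the cost over cascades with $a_0=a$. Set $F(0):=0$ and $T_0:=F(\hat a)$. Concatenation gives
$$F(a')\le F(a)+L(a,a')\qquad\text{if } Q(a')\le Ra.\tag{6}$$

**Proposition 1.** *The function $F$ is strictly increasing and Lipschitz on $[0,\hat a]$, and $F(a)=\kappa a+\mathcal O(a^2)$. There is exactly one cascade $(\alpha_j)$ with $\alpha_0\ge\hat a$ and cost at most $T_0$. It is strictly decreasing, $\alpha_0=\hat a$, its ratios $\lambda_j$ lie in a compact subset of $(1,R)$, and $\lambda_*^j\alpha_j\to c_*\in(0,\infty)$.*

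*Proof.* Let $0<a<a_c$. The cascade with $a_0=a$ and $\lambda_j\equiv R$ decays geometrically, so $F(a)<\infty$. Every cascade with $a_0=a$ satisfies $a_j\ge R^{-j}a$ and $Q(a_j)\le Rb$. A diagonal argument and Fatou's lemma therefore give a minimizer.

If $a_j\ge a_{j-1}$, deleting $a_j$ preserves the constraints and lowers the cost, because $L$ is nondecreasing in its second argument. Thus minimizers are strictly decreasing, and their ratios satisfy $\lambda_j>1$.

The function $\mathcal T(a,y_E)=a\phi(y_E/a)$ is jointly convex and nondecreasing in $y_E$. Since $Q$ is convex, the cost is a convex function on a convex set, and $F$ is convex. Suppose that two minimizers first differ at index $j$. Then their midpoint is cheaper, because $L(\cdot,a_{j-1})$ is strictly convex where $\lambda_j\ge1$. Hence the minimizer is unique.

A cascade of finite cost tends to $0$. By Lemma 1, its cost equals
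$$\kappa a+\sum_{j\ge1}\Big[\kappa\big(Q(a_{j-1})-a_{j-1}\big)+a_j\psi(\lambda_j)\Big].$$
All terms are nonnegative. For small $a$, the choice $\lambda_j\equiv\lambda_*$ shows that $F(a)=\kappa a+\mathcal O(a^2)$. By convexity, $F$ is strictly increasing on $[0,a_c)$ and Lipschitz on $[0,\hat a]$. Lowering $a_0$ never raises the cost, so every cascade with $a_0>\hat a$ costs more than $T_0$.

Each tail of the minimizer $(\alpha_j)$ is again a minimizer. Therefore $\alpha_j\psi(\lambda_j)\le C\alpha_{j-1}^2$, and
$$\alpha_{j-1}/\alpha_j=\lambda_*+\mathcal O(\sqrt{\alpha_j}).$$
It follows that $\alpha_j$ decays geometrically and that $\lambda_*^j\alpha_j$ has a positive finite limit.

Finally, $\alpha_j$ minimizes $F+L(\cdot,\alpha_{j-1})$ on $[Q(\alpha_{j-1})/R,\alpha_{j-1}]$. At the left endpoint $\sigma=0$, so the second term has slope $-\infty$ by (5). Hence $\lambda_j<R$. Since $\lambda_j\to\lambda_*$, the ratios lie in a compact subset of $(1,R)$. $\square$

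**Remark 1.** We have $\lambda_*<3$, however strong the control is. For small targets, the strategy of maximal growth $\lambda_j\equiv R$ is slower than the optimal one by the asymptotic factor $\phi(R)/(\kappa(R-1))=(R+1)^2/(4R)$.

### 2.3 Non-uniqueness of the optimal strategy

For $0<a<\hat a$, let $V(a)$ be the minimum time in the singular problem of [2] with initial entry point $-a$. A strategy for this problem is a finite sequence of processes, stopped when the amplitude first becomes at least $\hat a$.

**Proposition 2.** *Every interval $(0,a')\subset(0,\hat a)$ contains a point with two optimal strategies of different lengths.*

*Proof.* In any strategy, keep only those amplitudes that exceed all earlier ones. Each retained amplitude is now reached from a starting amplitude at least as large as before. By (5), this operation is admissible and does not increase the time, and it strictly decreases the time if anything is deleted. It thus suffices to consider increasing sequences, whose optimal duration is the sum of the terms $L$.

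If $\alpha_j\le a<\alpha_{j-1}$, the sequence $a,\alpha_{j-1},\dots,\alpha_0$ shows in the same way that $V(a)\le T_0$. Each step costs at least $2a/u_M$. Hence optimal strategies exist, and their lengths are locally bounded in $a$.

As $a\to0$, the lengths tend to infinity. Every termwise limit of optimal sequences, read backward, is a cascade of cost at most $T_0$, so it equals $(\alpha_j)$. Consequently, for $a$ in some interval $(0,a_\circ)$, the last ratio of every optimal strategy lies in $(1,R)$. A small change of $a$ can then be compensated by changing only the last ratio. This shows that $V$ is upper semicontinuous on $(0,a_\circ)$.

Let $\mathcal S_n$ be the set of $a\in(0,a_\circ)$ that have an optimal strategy with exactly $n$ steps. By upper semicontinuity, a limit of such strategies costs at most $V$. It cannot repeat an amplitude or reach $\hat a$ early, since a step could then be deleted. Thus $\mathcal S_n$ is relatively closed.

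The sets $\mathcal S_n$ form a locally finite cover of $(0,a_\circ)$, and $\inf\mathcal S_n\ge R^{-n}\hat a>0$. By connectedness, they cannot be pairwise disjoint on any interval $(0,a')$ with $a'\le a_\circ$. $\square$

## 3 Multi-timescale analysis

### 3.1 Rescaled formulation

Set $y=\sqrt\varepsilon\,Y$, $z=\varepsilon Z/b$, $\tau=\sqrt\varepsilon\,s$ and $\eta=\sqrt\varepsilon/b$. From now on a prime on a function of $s$ denotes $d/ds$. System (3) becomes
$$Y'=u-Z(1+\eta Y),\qquad Z'=ZY,\tag{7}$$
and $\mathbf e$ becomes $(0,\bar u)$. We also allow $\eta=0$. In that case $W:=\log Z$ solves the Toda equation $W''=u-e^W$.

Let $\Gamma_\eta(Y):=\int_0^Yv(1+\eta v)^{-1}dv$ and $H:=Z+\Gamma_\eta(Y)$. Then $H'=uY/(1+\eta Y)$, so that
$$\frac{dH}{dW}=\frac u{1+\eta Y}\qquad\text{wherever }Y\ne0.\tag{8}$$
On orbits from $(0,\bar u)$ we have $Y\le u_Ms$, and hence
$$H\le C(1+s^2).\tag{9}$$

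A *peak* is a time at which $Y=0$ and $Z>2u_M$. At a peak the orbit crosses $\{Y=0\}$ transversally, whatever the control. The *height* of the peak is $Z$, and its *amplitude* $A>0$ is defined by $\Gamma_\eta(-A)=Z$. In the original variables the amplitude is $a=\sqrt\varepsilon A$, so $\eta A=a/b$.

A *turn* is the arc between two consecutive peaks. We write $Q_\eta(A):=Q(\sqrt\varepsilon A)/\sqrt\varepsilon$, $Q_0(A):=A$ and $\rho(A):=A^{-1}\log A$.

### 3.2 A single turn

**Lemma 2.** *Fix $\beta\in(0,1)$ and a compact set $I\subset(1,R)$. There is $A_0$ such that (a) and (b) hold whenever $A\ge A_0$ and $0\le\eta A\le\beta$. All constants are independent of $\eta$, $A$ and the control.*

*(a) Suppose that an orbit has a peak of amplitude $A$ at $s=0$. Let $s_E$ and $Y_E$ be the exit time and exit point of the singular process $\tilde Y=-A+\int_0^su$ with the same control. The next peak occurs at time $s_E+\mathcal O(\rho(A))$, and its amplitude $A_+$ satisfies $Q_\eta(A_+)=Y_E+\mathcal O(\rho(A))$. The turn spends time $\mathcal O(\rho(A))$ in $\{Z\ge A^{-2}\}$.*

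*(b) If $Q_\eta(A_+)/A\in I$, there is a turn from amplitude $A$ to amplitude $A_+$ of duration $\mathcal T(A,Q_\eta(A_+))+\mathcal O(\rho(A))$.*

*(c) On an orbit from $(0,\bar u)$, every sufficiently high peak has a preceding peak, whose height is at least $1/(2r)$ times its own.*

*Proof.* (a) Write $\rho=\rho(A)$, and let $Z_0\asymp A^2$ be the initial height. On $[-A,CA]$ we have $\Gamma_\eta(Y)\asymp Y^2$ and $|d\Gamma_\eta/dY|\asymp|Y|$. We divide the turn into three parts.

While $Y<0$, the function $H$ decreases, so $Y\ge-A$. By (8), for $A^{-2}\le Z\le Z_0$ and large $A$,
$$\Gamma_\eta(Y)=H-Z\ge Z_0-Z-C\log(Z_0/Z)\ge(Z_0-Z)/2.$$
Hence $Z$ decreases to $A^{-2}$ in a time
$$s_1\le C\int_{A^{-2}}^{Z_0}\frac{dZ}{Z\sqrt{Z_0-Z}}=\mathcal O(\rho).$$
Moreover $H(s_1)=Z_0+\mathcal O(\log A)$, so $Y(s_1)=-A+\mathcal O(\rho)$.

Let $s_2>s_1$ be the first time at which $Z=A^{-2}$ or $Y=2RA$. On $[s_1,s_2]$ we have $Y'=u+\mathcal O(A^{-2})$ and $u_m/2\le Y'\le u_M$. Thus $s_2=\mathcal O(A)$ and $Y=\tilde Y+\mathcal O(\rho)$ on this interval. If $Y(s_2)=2RA$, then
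$$W(s_2)-W(s_1)=\int_{s_1}^{s_2}Y\,ds\ge\frac{2A^2}{u_m}-\frac{A^2}{u_m}>0,$$
which is impossible. Hence $\int_{s_1}^{s_2}Y=0$, and $Y(s_2)\asymp A$. It follows that $\int_0^{s_2}\tilde Y=\mathcal O(A\rho)$, while $\tilde Y\ge cA$ between $s_2$ and $s_E$. Therefore $s_2=s_E+\mathcal O(\rho)$ and $Y(s_2)=Y_E+\mathcal O(\rho)$.

After $s_2$, and while $Y>0$, Eq. (8) gives
$$\max\{Z,H(s_2)\}\le H\le H(s_2)+u_M\log(A^2Z).$$
Thus $Z=\mathcal O(A^2)$ and $H=H(s_2)+\mathcal O(\log A)$. We have $Y\ge cA$ until $Z=H(s_2)/2$, and $Y'\le-1$ afterward. So the orbit reaches a peak, of height $Z_1=H(s_2)+\mathcal O(\log A)$. This gives $Q_\eta(A_+)=Y(s_2)+\mathcal O(\rho)$. The argument of the first part, with $Z_1$ in place of $Z_0$, bounds the duration of this last part by $\mathcal O(\rho)$.

(b) Apply (a) to the single-switch controls (4), with $Y_E$ ranging over $[Q_\eta(A_+)-C\rho,\,Q_\eta(A_+)+C\rho]$. The next amplitude depends continuously on $Y_E$, so it takes the value $A_+$. The duration estimate follows because $\partial_2\mathcal T$ is bounded on this range.

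(c) Let $Z_1$ be the height of the peak, and let $Z_b$ be the value of $Z$ at the last earlier zero of $Y$. Since $Y$ becomes positive after that zero, $Z_b\le u_M$. By (8),
$$Z_1\le u_M+u_M\log(Z_1/Z_b).$$
For large $Z_1$ this forces $Z_b<u_m$. That zero is then not the initial time, and it ends a maximal interval on which $Y<0$. At the start of this interval, $Y=0$ and $Z=Z_0\ge u_m$. Eq. (8) gives $u_m\log(Z_0/Z_b)\le Z_0$. Altogether,
$$Z_1\le u_M+u_M\log(Z_1/u_m)+rZ_0,$$
which proves the claim. $\square$

The proof of (a) also shows that $Y$ has exactly one zero inside such a turn. We call it the *bottom*. There $Z\le A^{-2}$.

For a turn from $A$ to $A_+$ as in (a), let $S$ be its duration and put $\delta:=\log(A_+/A)-\ell$. Lemma 2(a) gives $A_+\asymp A$, $S\ge cA$ and $Y_E=A_++\mathcal O(\rho(A)+\eta A^2)$. By Lemma 1,
$$S\ge\kappa(A_+-A)+cA\delta^2-C\big(\rho(A)+\eta A^2\big).\tag{10}$$
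Conversely, fix a small $\nu>0$. If $A$ is large, $|\delta|\le\nu$ and $\eta A\le\nu$, then Lemma 2(b) provides a turn with
$$S\le\kappa(A_+-A)+C\big(A\delta^2+\rho(A)+\eta A^2\big).\tag{11}$$

### 3.3 Approximate self-similarity of optimal orbits

**Lemma 3.** *There are $K,\beta_0,C>0$ with the following property. Suppose that an orbit of (7) from $(0,\bar u)$ has a peak of amplitude $A\ge K$ at time $s$, where $\eta A\le\beta_0$. Suppose also that no orbit from $(0,\bar u)$ reaches this point sooner. Then $s\le CA$, and the amplitude $A_-$ of the preceding peak satisfies*
$$|\log(A/A_-)-\ell|\le C(A^{-1}+\eta A)^{1/2}\le\ell/2.$$

*Proof.* We first construct a competitor. For $\eta=0$ and constant $u$, the orbits are closed curves around $(0,u)$. Each meets $\{Y=0\}$ at two values of $Z$ whose logarithmic mean is $u$. Using $u_M$, we can therefore reach a point $(0,Z_0)$ with $Z_0\ge u_M$.

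Now use $u_m$ down to $(0,Z_b)$, and then $u_M$ up to $(0,Z_1)$. We have $Z_b<u_m$ and $Z_1>Z_0$, so
$$Z_1-Z_b=u_M\log(Z_1/Z_b)>r(Z_0-Z_b).$$
Hence $Z_1-u_m>r(Z_0-u_m)$. Repeating this, we reach a peak of some fixed large amplitude. For small $\eta$, the same control produces a nearby peak, of amplitude $A_1$, in bounded time.

Fix an integer $m\ge\ell/\nu$. If $K$ is large, we can write $\log(A/A_1)=n\ell+d$ with $n\ge m$ and $0\le d<\ell$. Apply (11) with $\delta=d/m$ for $m$ turns, and with $\delta=0$ for the remaining $n-m$ turns. This gives
$$s\le\kappa A+C(1+\eta A^2)\le CA.\tag{12}$$

We now bound $s$ from below. By (9) and (12), all earlier amplitudes on the given orbit are at most $CA$. For small $\beta_0$, we may thus use Lemma 2 with $\beta=1/2$. By Lemma 2(c), we can go back through consecutive peaks until we meet one whose amplitude lies in a fixed interval $[A_0,CA_0]$.

We sum (10) over the turns that follow this peak. For each such turn, from $A_n$ to $A_{n+1}$, the constants of (10) satisfy
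$$C\rho(A_n)\le\tfrac c2A_n\delta_n^2+C_1\big(\rho(A_n)-\rho(A_{n+1})\big),$$
provided that first $C_1$ and then $A_0$ are chosen large. Indeed, the second term suffices when $|\delta_n|\le\ell/2$, and the first term dominates otherwise. Moreover, $\sum A_n^2\le(\sum A_n)^2\le Cs^2\le CA^2$. Hence
$$s\ge\kappa A+\tfrac c2\sum A_n\delta_n^2-C(1+\eta A^2).$$
Compare this with (12) and keep only the last turn, for which $A_-\asymp A$. This gives the first inequality of the lemma. The second holds after increasing $K$ and decreasing $\beta_0$. $\square$

Initial arcs of a time-optimal orbit are time-optimal, so Lemma 3 can be iterated backward until the amplitude drops below $K$. These amplitudes decrease geometrically. If $A^\flat\ge K$ is the amplitude reached after $n$ backward steps, then
$$|\log(A/A^\flat)-n\ell|\le C\big((A^\flat)^{-1/2}+(\eta A)^{1/2}\big).\tag{13}$$

## 4 Expansion of the minimum time

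### 4.1 Formulation of the limit problem

Consider an orbit of (7) with $\eta=0$, defined on $[0,\infty)$ and starting from $(0,\bar u)$. Let $s_n$ and $A_n$ be the times and amplitudes of its peaks, and put $\delta_n:=\log(A_{n+1}/A_n)-\ell$.

We call the orbit a *ray* if it has infinitely many peaks and $\log A_n-n\ell$ converges. The limit, taken modulo $\ell$, is the *phase* of the ray. By (10), the *cost*
$$J:=\lim_{n\to\infty}(s_n-\kappa A_n)$$
exists in $(-\infty,+\infty]$. If $J<\infty$, then $\sum A_n\delta_n^2<\infty$. We define
$$\Theta(\theta):=\inf\{J:\ \text{rays of phase }\theta\}.$$
This function is $\ell$-periodic and depends only on $u_m,u_M,\bar u$. The construction in the proof of Lemma 3 shows that $\Theta<+\infty$.

### 4.2 Convergence

**Proposition 3.** *Let $\varepsilon_k\to0$ with $\log(c_*/\sqrt{\varepsilon_k})\to\theta$ modulo $\ell$. Then $\Theta(\theta)$ is finite and attained by a ray, and*
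$$(T_{\varepsilon_k}-T_0)/\sqrt{\varepsilon_k}\longrightarrow\Theta(\theta).$$

*Proof.* We write $\varepsilon$ for $\varepsilon_k$. The symbol $o(1)$ refers to $k\to\infty$.

*Step 1: upper bound.* Take a ray of phase $\theta$ and finite cost $J$. Put $d_n:=\sum_{m\ge n}\delta_m$ and $B_n:=A_ne^{d_n}$. Then $B_{n+1}=\lambda_*B_n$ and $\log B_n\equiv\theta$ modulo $\ell$. By the Cauchy–Schwarz inequality,
$$A_nd_n^2\le\Big(\sum_{m\ge n}\frac{A_n}{A_m}\Big)\sum_{m\ge n}A_m\delta_m^2\longrightarrow0\qquad(n\to\infty).$$

Fix a large $n$. By Proposition 1, there are indices $j=j_k\to\infty$ with $\alpha_j/\sqrt\varepsilon\to B_{n+1}$. Applied to (7) with $\eta=\sqrt\varepsilon/b$, the control of the ray produces a peak of amplitude $A_n+o(1)$ at time $s_n+o(1)$. From there, use (11) to reach the amplitude $\alpha_j/\sqrt\varepsilon$. Then use Lemma 2(b), with $\beta=\hat a/b$, to pass through $\alpha_{j-1}/\sqrt\varepsilon,\dots,\alpha_0/\sqrt\varepsilon$.

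This orbit reaches the target. Its amplitudes grow geometrically, so the errors $\rho$ add up to $\mathcal O(\rho(A_n))$. Hence
$$\frac{T_\varepsilon}{\sqrt\varepsilon}\le s_n+\kappa(B_{n+1}-A_n)+\frac{T_0-F(\alpha_j)}{\sqrt\varepsilon}+C\big(A_nd_n^2+\rho(A_n)\big)+o(1).$$
Here $F(\alpha_j)/\sqrt\varepsilon\to\kappa B_{n+1}$. Letting $k\to\infty$ and then $n\to\infty$, and taking the infimum over rays, we obtain
$$\limsup_{k\to\infty}\,(T_\varepsilon-T_0)/\sqrt\varepsilon\le\Theta(\theta).\tag{14}$$
Since the target is reachable and (9) holds, an optimal orbit exists by Filippov's theorem.

*Step 2: the last peaks.* Take any optimal orbits, and continue each one to the first peak at or after the hitting time. In the original variables, let $a_0^k\ge\hat a$ be the amplitude of this peak. Let $a_1^k,a_2^k,\dots<\hat a$ be the amplitudes of the preceding peaks.

By Lemma 2(c), for fixed $j$ the amplitude $a_j^k$ exists for large $k$ and is bounded away from $0$. By Lemma 2(a), the continuation lasts $o(1)$ in the time $s$. The same lemma and (14) show that every termwise limit of $(a_j^k)_j$ is a cascade of cost at most $T_0$. Proposition 1 gives $a_j^k\to\alpha_j$ for every $j$.

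*Step 3: the first peaks.* Fix $i\ge1$ with $\alpha_i<b\beta_0$, and iterate Lemma 3 backward from the peak with amplitude $a_i^k$. Number the resulting peaks of amplitude at least $K$ forward in time, as $(s_{k,n},A_{k,n})$, $n\ge1$. For each $n$, both entries are bounded in $k$.

By (9), we can pass to a subsequence along which the controls converge weak-$*$ and the orbits converge locally uniformly. The limit $\gamma$ solves (7) with $\eta=0$. By transversality, after a further extraction its peaks from some time on are exactly the limits $(s_n,A_n)$.

Lemma 3 gives $\delta_n=\mathcal O(A_n^{-1/2})$, so $\gamma$ is a ray. By (13) and Step 2,
$$\operatorname{dist}(\log A_n,\theta+\ell\mathbb Z)\le C\big(A_n^{-1/2}+\alpha_i^{1/2}\big)+|\log(\lambda_*^i\alpha_i/c_*)|.$$
This holds for every large $i$. Hence $\gamma$ has phase $\theta$.

*Step 4: lower bound.* Put $\hat F(a):=F(\min\{a,\hat a\})$. Both $\hat F$ and $Q^{-1}$ are Lipschitz, and $L$ is nondecreasing in its second argument. By Lemma 2(a) and (6), each turn with $A\ge A_0$ and $\sqrt\varepsilon A\le\hat a$ therefore has duration
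$$S\ge\mathcal T(A,Y_E)-C\rho(A)\ge\frac{\hat F(\sqrt\varepsilon A_+)-\hat F(\sqrt\varepsilon A)}{\sqrt\varepsilon}-C\rho(A).$$
Summing from the peak $(s_{k,n},A_{k,n})$ to the last peak, we find
$$\frac{T_\varepsilon-T_0}{\sqrt\varepsilon}\ge s_{k,n}-\frac{F(\sqrt\varepsilon A_{k,n})}{\sqrt\varepsilon}-C\rho(A_{k,n})-o(1).$$
As $k\to\infty$, the right-hand side tends to $s_n-\kappa A_n-C\rho(A_n)$. As $n\to\infty$, this tends to $J(\gamma)\ge\Theta(\theta)$.

Together with (14), this proves convergence along the subsequence and shows that $\Theta(\theta)=J(\gamma)>-\infty$. The argument applies to every subsequence, so the whole sequence converges. $\square$

We can now prove statements (ii) and (iv) for the toy model. Let $\theta_k\to\theta$. By Proposition 3, we can choose $\varepsilon_k<1/k$ such that
$$\log(c_*/\sqrt{\varepsilon_k})\equiv\theta_k\pmod\ell,\qquad \big|(T_{\varepsilon_k}-T_0)/\sqrt{\varepsilon_k}-\Theta(\theta_k)\big|<1/k.$$
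A second application of the proposition gives $\Theta(\theta_k)\to\Theta(\theta)$. Thus $\Theta$ is continuous, and (2) follows from the compactness of $\mathbb R/\ell\mathbb Z$.

By (13) and Step 2, an optimal orbit has $|\log\varepsilon|/(2\ell)+\mathcal O(1)$ peaks from the time $s_{k,1}$ on. The earlier peaks lie in a bounded time interval, where they are uniformly separated by transversality and (9). This proves (iv).

## 5 Non-constancy of the periodic term

In this section $\eta=0$, so a peak of amplitude $A$ has height $A^2/2$. A ray is *minimal* if its cost equals $\min\Theta$. We show that a minimal ray is determined by its phase. A topological argument then shows that some phase has no minimal ray.

### 5.1 Structure of minimal rays

Every initial arc of a minimal ray is time-optimal, since a shortcut would lower the cost. Apply the maximum principle on $[0,s]$, normalize the initial covector, and let $s\to\infty$ along a subsequence. We obtain a function $p\not\equiv0$, the costate of $Y$, with
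$$p''=-Zp,\qquad u=u_M\ \text{ where }p>0,\qquad u=u_m\ \text{ where }p<0.\tag{15}$$
Moreover, $\mathcal H:=p(u-Z)-p'Y$ is a nonnegative constant.

The zeros of $p$ are simple, and they are exactly the switching times. Hence the ray determines $p$ up to a positive factor. Conversely, the values of $(Y,Z,p,p')$ at one time determine the orbit, both forward and backward.

**Lemma 4.** *On a minimal ray, $\mathcal H>0$. For large $n$, the control on the $n$th turn takes the successive values $u_m,u_M,u_m$. The first switch has $Y<0$. The second has $Z>u_M$ and $0<Y=o(A_n)$.*

*Proof.* Suppose that $\mathcal H=0$. On late turns, $p$ then vanishes exactly at the peaks and bottoms. The control takes one extreme value on each descent and the other on each ascent. Integrating (8) gives $A_{n+1}^2/A_n^2\to r^{\pm1}$, which contradicts $A_{n+1}/A_n\to\lambda_*$. Hence $\mathcal H>0$.

It follows that $p<0$ at peaks and $p>0$ at bottoms. At every zero of $p$ we have $p'Y<0$. So there is exactly one switch on each descent and one on each ascent.

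To locate the switch on the ascent, put $t=A_n(s-s_n)/2$ near the $n$th peak. Then $(Y/A_n,\,2Z/A_n^2)\to(-\tanh t,\,\operatorname{sech}^2t)$ locally uniformly. The first switch after this peak has $t\to+\infty$. Otherwise (8) would give $A_{n+1}^2\le A_n^2+\mathcal O(1)$ along a subsequence.

Suppose that, along a subsequence, the last switch before the peak has $t\le-t_0<0$. After normalization and a further extraction, $p$ converges to a nonzero solution of $p_{tt}=-2\operatorname{sech}^2(t)\,p$ that is nonpositive on $[-t_0,\infty)$. This solution has the form
$$c_1\tanh t+c_2(t\tanh t-1).$$
Its sign at $t=0$ and as $t\to\infty$ forces $c_2=0$. Its sign on both sides of $0$ then forces $c_1=0$, a contradiction. Thus the last switch before the peak has $t\to0$, which proves the lemma. $\square$

We next need a differentiable version of Lemma 2(b).

**Lemma 5.** *Let $A=e^x$ be large, $|\delta|\le\nu$, $A_+=\lambda_*e^\delta A$ and $0\le v\le A/2$. There is exactly one turn from $A$ to $A_+$ with control values $u_m,u_M,u_m$, whose first switch has $Y<0$ and whose second switch has $Y=v$ and $Z>u_M$. Its duration has exactly one critical point as a function of $v$. The critical value is $\mathcal T(A,A_+)+\mathcal E(x,\delta)$, where $\mathcal E$ and its first and second derivatives are $\mathcal O(e^{-x})$.*

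*Proof.* We write $\mathcal O_*(A^m)$ for a quantity that is $\mathcal O(A^m)$ together with each of its derivatives. Derivatives are taken with respect to the logarithms of the amplitudes and to $v/A$. On an arc with constant control, the energy $\omega=Y^2/2+Z-uW$ is conserved. Let $\omega_1,\omega_2,\omega_3$ be the energies of the three arcs.

*Turns with one switch.* First consider the turn with control values $u_m,u_M$ from amplitude $A$ to amplitude $B$, where $B/A$ is near $\lambda_*$. Here
$$\omega_1=\frac{A^2}2-u_m\log\frac{A^2}2,\qquad \omega_2=\frac{B^2}2-u_M\log\frac{B^2}2.$$
The switch occurs at $W=(\omega_1-\omega_2)/(u_M-u_m)\le-cA^2$ and $Y=-\tilde\sigma$, where
$$\frac{\tilde\sigma^2}2=\frac{u_M\omega_1-u_m\omega_2}{u_M-u_m}-e^W=\frac{u_MA^2-u_mB^2}{2(u_M-u_m)}+\mathcal O_*(1).$$
Thus $\tilde\sigma=\sigma+\mathcal O_*(A^{-1})$, with $\sigma$ given by (4) for the pair $(A,B)$.

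Follow an orbit with constant control $u$ from a peak of amplitude $D\in\{A,B\}$ to the point with $Z<u$ and $Y=-\varsigma$, where $\varsigma\in\{0,\tilde\sigma\}$. Since $u\,ds=dY+Z\,ds$, this takes the time $(\int Z\,ds-\varsigma)/u$. Write $Z=D^2e^{-w}/2$. The part $0\le w\le D$ contributes to $\int Z\,ds$ the amount
$$\frac D2\int_0^D\frac{e^{-w}\,dw}{\sqrt{1-e^{-w}-2uw/D^2}}=D+\mathcal O_*(A^{-1}).$$
Indeed, the radicand is at least $(1-e^{-w})/2$. The $j$th derivative of the integrand with respect to $D^{-2}$ is therefore bounded by the integrable function $C_j(1+w)^je^{-w}(1-e^{-w})^{-1/2}$.

The remaining part contributes $\int Z(u-Z)^{-1}dY$. Here $Z\le D^2e^{-D}$ is the small root of $Z-u\log Z=\omega-Y^2/2$, and its derivatives with respect to $\omega-Y^2/2$ are all $\mathcal O(Z)$. This contribution and its derivatives are thus exponentially small.

The time is therefore $(D-\varsigma)/u+\mathcal O_*(A^{-1})$. By the symmetry $(s,Y)\mapsto(-s,-Y)$, the whole turn lasts
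$$G=\frac{A-\tilde\sigma}{u_m}+\frac{\tilde\sigma+B}{u_M}+\mathcal O_*(A^{-1})=\mathcal T(A,B)+\mathcal O_*(A^{-1}).$$
By (5), $\partial G/\partial\omega_2$ is $\mathcal O_*(A^{-1})$ and at least $c/A$.

*Adding the second switch.* Let $\zeta_u(\omega)$ be the root $Z>u$ of $Z-u\log Z=\omega$, so that $d\zeta_u/d\omega=\zeta_u/(\zeta_u-u)$. The energy $\omega_3$ is fixed by $A_+$. The second switch must occur at $Z_s=\zeta_{u_m}(\omega_3-v^2/2)\asymp A^2$, and therefore
$$\omega_2=\omega_3-(u_M-u_m)\log Z_s=\frac{A_+^2}2-u_M\log\frac{A_+^2}2+\mathcal O_*(1).$$
This determines the turn and gives $B=A_++\mathcal O_*(A^{-1})$. The duration is
$$S=G-\chi_{u_M}(\omega_2,v)+\chi_{u_m}(\omega_3,v),\qquad \chi_u(\omega,v):=\int_0^v\frac{dY}{\zeta_u(\omega-Y^2/2)-u}.$$
Both terms $\chi$ are $\mathcal O_*(A^{-1})$. Hence $S=\mathcal T(A,A_+)+\mathcal O_*(A^{-1})$.

Since $\partial\omega_2/\partial v=(u_M-u_m)v/(Z_s-u_m)$, differentiation gives
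$$\frac{\partial S}{\partial v}=\frac{u_M-u_m}{Z_s-u_m}\Big(v\,\Xi-\frac1{Z_s-u_M}\Big),\qquad \Xi:=\frac{\partial(G-\chi_{u_M})}{\partial\omega_2}.$$
Here $\Xi=\mathcal O_*(A^{-1})$ and $\Xi\ge c/A$. The critical points are the solutions of
$$\frac vA=\frac1{A\,\Xi\,(Z_s-u_M)},$$
whose right-hand side is positive and $\mathcal O_*(A^{-2})$. By the contraction principle and the implicit function theorem, there is a unique solution $v/A$, and its derivatives in $(x,\delta)$ are bounded. Substituting it into $S$ proves the lemma. $\square$

### 5.2 Uniqueness for a given phase

**Lemma 6.** *Two minimal rays with the same phase coincide.*

*Proof.* Consider a minimal ray. Put $x_n:=\log A_n$ and $\Psi(\delta):=\psi(\lambda_*e^\delta)$. By Lemma 1, $\Psi(0)=\Psi'(0)=0$ and $\Psi''(0)>0$.

By Lemma 4, the late turns belong to the family of Lemma 5. By optimality, their parameters $v$ are critical. Hence, for large $n$,
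$$J=s_n-\kappa A_n+\sum_{m\ge n}\big[e^{x_m}\Psi(\delta_m)+\mathcal E(x_m,\delta_m)\big].$$
Add the same small constant to all $x_m$ with $m>n$. By Lemma 5, this defines another ray. Since $J$ is minimal among rays of *all* phases, the derivative of the cost vanishes:
$$e^{x_n}\Psi'(\delta_n)+\mathcal E_\delta(x_n,\delta_n)+\sum_{m>n}\big[e^{x_m}\Psi(\delta_m)+\mathcal E_x(x_m,\delta_m)\big]=0.\tag{16}$$
The series converges, so $e^{x_n}\delta_n\to0$. Inserting this into (16) gives $\delta_n=\mathcal O(e^{-2x_n})$.

Let $(\tilde x_n,\tilde\delta_n)$ belong to a second minimal ray with the same phase, indexed so that $x_n-\tilde x_n\to0$. Put $M_n:=\sup_{m\ge n}|x_m-\tilde x_m|$. Subtracting the two versions of (16) gives
$$e^{x_n}|\delta_n-\tilde\delta_n|\le C\sum_{m\ge n}e^{-x_m}\big(|x_m-\tilde x_m|+|\delta_m-\tilde\delta_m|\big)\le Ce^{-x_n}M_n.$$
Since $x_n-\tilde x_n=-\sum_{m\ge n}(\delta_m-\tilde\delta_m)$, we obtain $M_n\le Ce^{-2x_n}M_n$. Hence $M_n=0$ for large $n$.

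By Lemma 5, the two rays eventually agree up to a time shift. Their costs are equal, so the shift is zero. They share their late switching times, so their functions $p$ are eventually positive multiples of each other. Backward uniqueness for (7) and (15) shows that the rays coincide. $\square$

**Proposition 4.** *The function $\Theta$ is not constant.*

*Proof.* Suppose that it is constant. By Proposition 3 and Lemma 6, each $\theta\in\mathbb R/\ell\mathbb Z$ is then the phase of exactly one minimal ray. Let $P(\theta)\in S^1$ be its normalized vector $(p(0),p'(0))$. The map $P$ is injective, because this vector determines the ray.

We claim that $P$ is continuous. Let $\theta_k\to\theta$. Along a subsequence, $P(\theta_k)$ converges, and the rays converge locally uniformly to an orbit $\gamma$. This orbit satisfies (15) with the limiting initial vector.

On the $k$th ray, consider the final run of peaks of amplitude at least $K$. Lemma 3 applies to all of them. By (13) and (10), uniformly in $k$,
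$$\operatorname{dist}(\log A_n,\theta_k+\ell\mathbb Z)\le CA_n^{-1/2},\qquad s_n-\kappa A_n\le\min\Theta+C\rho(A_n).$$
These bounds pass to the limit, as in Step 3 of Proposition 3. So $\gamma$ is the minimal ray of phase $\theta$, and $P(\theta_k)\to P(\theta)$. This proves the claim.

Finally, $Y(0)=0$ and $\mathcal H>0$ imply $p(0)\ne0$. Hence $P$ is a continuous injection of a circle into $S^1\setminus\{(0,1)\}\cong\mathbb R$, which is impossible. $\square$

This completes the proof of Theorem 2.

## 6 Extension to more general planar fast-slow models

We now prove Theorem 1. The definition of $\Theta$ and its properties concern only the limit system $\eta=0$, which will be the same as before. It remains to establish Lemma 2, estimates (9)–(11) and Proposition 1 for system (1). We divide the argument into four parts and keep the previous notation.

**1) Normal form.** Take $f(y,z,\varepsilon)$ as the new variable $y$. The system keeps the form (1), with $f,g,h$ replaced by $y$, $f_yg$ and $f_yh+f_zf$. Next multiply $\varepsilon$ by $g_0:=f_y(0)g(0)$, and multiply $z$ by $-f_y(0)h(0)$. We may thus assume that
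$$f=y,\qquad g(0)=1,\qquad h(0)=-1.$$
These changes multiply the slow time by $g_0$.

Set $\eta=\sqrt\varepsilon$, $y=\eta Y$, $z=\eta^2Z$ and $\tau=\eta s$. The system becomes $Y'=ug+Zh$, $Z'=ZY$. As $\eta\to0$, it converges locally smoothly to (7) with $\eta=0$, and $\mathbf e$ tends to $(0,\bar u)$.

**2) Estimates for a single turn.** Let $\mathsf H(y,z,\varepsilon)$ be the height at which the integral curve of $dz/dy=y/h$ through $(y,z)$ meets $\{y=0\}$. This function is smooth near $0$, with $\mathsf H(0,z,\varepsilon)=z$ and $\mathsf H_y=-y\mathsf H_z/h$. Put
$$\Gamma(y):=\mathsf H(y,0,0),\qquad \Gamma_\eta(Y):=\Gamma(\eta Y)/\eta^2,\qquad H:=\mathsf H/\eta^2.$$
Define amplitudes and $Q$ from $\Gamma$ as before. Since $\Gamma(y)=y^2/2+\mathcal O(y^3)$, the map $Q$ is smooth and $Q(a)=a+\mathcal O(a^2)$.

In a small fixed neighborhood of $(y,z,\varepsilon)=0$ we have
$$\frac{dH}{dW}=-\frac{ug\,\mathsf H_z}h\in\Big[\frac{u_m}2,2u_M\Big],\qquad H-Z\asymp Y^2,\qquad H=\Gamma_\eta(Y)+\mathcal O(Z+1).$$
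These relations replace (8) and the definition of $H$. They give (9), Lemma 2(c), and the first and last parts of the proof of Lemma 2(a), with different constants.

The proof of Lemma 2(c) also bounds $H$ on an ascent by $C(1+Z_0)$, where $Z_0$ is the height at the start of the preceding descent. Thus every orbit stays within $\mathcal O(\sqrt{\hat z})$ of the origin up to the first peak at or after the hitting time. For small $\hat z$, it never leaves the chosen neighborhood during that time.

In the middle part of a turn, $Z\le A^{-2}$ and $\varepsilon\le A^{-2}$. Hence $Y'=ug(\eta Y,0,0)+\mathcal O(A^{-2})$. The singular process now solves $\tilde Y'=ug(\eta\tilde Y,0,0)$. This equation has Lipschitz constant $\mathcal O(\eta)$, and the time interval has length $\mathcal O(A)$. Gronwall's inequality again gives $Y=\tilde Y+\mathcal O(\rho(A))$. This proves Lemma 2(a) for small $\beta$.

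For a given control, replacing $g$ by $1$ changes $s_E$ and $Y_E$ by $\mathcal O(\eta A^2)$. Therefore (10) remains valid.

For $y_E/a$ near $\lambda_*$ and small $a$, the implicit function theorem gives a control $u_m,u_M$ that exits at $y_E$. It switches at a point $-\sigma$, where $\sigma/a$ is smooth in $(a,y_E/a)$ up to $a=0$. This control is the fastest one, by the multiplier argument of [2]. Indeed, under the exit constraint the duration equals
$$\int_{-a}^{y_E}\frac{1+y/\sigma}{u\,g(y,0,0)}\,dy,$$
and this control minimizes the integrand pointwise. Hence $\mathcal T(a,\lambda a)/a$ is smooth near $(a,\lambda)=(0,\lambda_*)$, and it equals $\phi(\lambda)$ at $a=0$. Lemma 2(b) follows for ratios near $\lambda_*$, and so do (11) and Lemma 3.

**3) The optimal cascade.** A cascade now means a sequence of singular processes from $-a_j$ to $Q(a_{j-1})$, and its cost is their total duration. Inequality (6) holds by concatenation, for every pair of amplitudes joined by a process. Put $x_j:=\log a_j$ and $\delta_j:=x_{j-1}-x_j-\ell$, and let $a=a_0$ be small.

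The choice $\delta_j\equiv0$ costs $\kappa a+\mathcal O(a^2)$. Any cascade of cost at most $Ca$ has $\sum a_j\le Ca$. By Lemma 1 and the comparison with $g\equiv1$, its cost is at least
$$\kappa a+c\sum a_j\delta_j^2-Ca^2.$$
Weak-$*$ compactness of the controls and Fatou's lemma give a minimizer, and $F(a)=\kappa a+\mathcal O(a^2)$. Applied to the tails of a minimizer, these bounds give $|\delta_j|\le C\sqrt{a_j}$. In particular, $\lambda_*^ja_j$ has a positive finite limit.

We now prove uniqueness. For small $a$, all minimizers lie in the convex set $\{|\delta_j|\le\nu\text{ for all }j\}$. On this set the least cost for given amplitudes is
$$\kappa a+\sum_{j\ge1}\big[e^{x_j}\Psi(\delta_j)+\mathcal R(x_j,\delta_j)\big],$$
where $\mathcal R$ and its first and second derivatives are $\mathcal O(e^{2x})$.

Along a segment with direction $(\xi_j)\neq0$ in the variables $\delta_j$, the variable $x_j$ changes at the rate $X_j=-\sum_{i\le j}\xi_i$. For $\nu\le\ell/2$ we have $a_j/a_i\le e^{-(j-i)\ell/2}$ when $i\le j$. Young's convolution inequality then gives $\sum a_jX_j^2\le C\sum a_j\xi_j^2$. The second derivative of the cost is at least
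$$c\sum a_j\xi_j^2-C(\nu+a)\sum a_j(\xi_j^2+X_j^2),$$
which is positive for small $\nu$ and $a$. Hence the minimizer is unique.

Finally, shift all the $x_j$ of a minimizer by the same constant. This shows that $F(a)-\kappa a$ has local Lipschitz constant $\mathcal O(a)$. So $F$ is Lipschitz and strictly increasing near $0$. This proves Proposition 1 for small $\hat z$, and with it statement (i).

**4) Conclusion.** The arguments of Section 4 now apply, with the same rays and the same function $\Theta$. In Step 2 of Proposition 3, limits of singular processes are singular processes by weak-$*$ compactness. In Step 4 we use $F$ in place of $\hat F$. This is allowed because the last amplitude is $\mathcal O(\hat a)$, and $F$ is Lipschitz and increasing on that range.

We obtain (iv), and we obtain (2) in the normalized variables. Undoing the normalization multiplies the correction term by $\sqrt{g_0}/g_0=g_0^{-1/2}$ and changes $c_*$ by a constant factor. This proves (ii). Statement (iii) is Proposition 4, and the proof of Theorem 1 is complete. $\square$

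**Remark 2.** Theorem 1 applies to the SIRS model with controlled loss of immunity,
$$\dot S=\varepsilon u(1-S-I)-\beta SI,\qquad \dot I=I(\beta S-\gamma),\qquad \beta>\gamma>0.$$
Take $y=S-\gamma/\beta$ and $z=I$. For sufficiently small target levels of $I$, Eq. (2) holds with $f_y(0)g(0)=\beta-\gamma$.
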